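\documentclass[11pt]{article}
\usepackage[parfill]{parskip}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
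\newcommand{\bY}{\mathbf{Y}}
\newcommand{\MS}{(\bM_{\hat S})^{-1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eqdef}{\overset{\text{def}}{=}}
\renewcommand{\algorithmicrequire}{\textbf{Parameters:}}
\renewcommand{\algorithmicensure}{\textbf{Initialization:}}

\begin{document}

\title{\bf Two-Level Parallel Stochastic Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an accelerated two-level version of the parallel stochastic Newton method (PSN) for smooth strongly convex functions and arbitrary samplings. The known guarantees for PSN and its momentum variants stop improving once the sampled blocks interfere with each other. We remove this limit with a small random coarse space that is built once. On $c$ processors, the new method divides the serial accelerated iteration count by $c$, down to a floor that depends only on how far the function is from a quadratic. We prove a matching lower bound for a class of two-level methods, and exhibit matrices on which the speedup is superlinear.
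\end{abstract}

{\footnotesize\tableofcontents}

\section{Introduction}

This work is about minimizing a smooth strongly convex function of $n$ variables on $c$ processors, when a curvature matrix $\bM$ is available but is too large to invert. The stochastic Newton method \cite{SDNA} inverts one small random principal sub-matrix of $\bM$ per iteration, and converges linearly at a rate $\sigma_1$. Mutn\'y and Richt\'arik \cite{PSN} let each processor invert its own sub-matrix, and aggregate the resulting steps. Their method, PSN, has the rate
\[
\sigma_p=\frac{c\sigma_1}{1+(c-1)\lambda\theta}.
\]
Here $\lambda\ge1$ measures the distance of the function from a quadratic, and $\theta$ measures the interference between independently sampled blocks. One dominant eigenvalue of $\bM$ can make $\lambda\theta$ a constant. The guaranteed speedup is then a constant as well.

The dependence on $\sigma_1$ can be improved by momentum. Tu et al.\ \cite{Tu} obtain the serial rate $\sqrt{\sigma_1/\nu_0}$, where $\nu_0\le1/\sigma_1$ is a second moment of the sampling. Parallel and mini-batch methods of this family are analyzed in \cite{RT,HR,LB}, and a theorem for general sketches and non-quadratic functions is given by Omiya, Poirion and Takeda \cite{OPT}. For quadratics, Garg and Derezi\'nski \cite{GD} show that classical momentum gives a rate of order $c\sigma_1$ up to $c\approx\sigma_1^{-1/2}$. Lower bounds for particular momentum schemes appear in \cite{Morwani}. All of these guarantees stop at the rate of the accelerated method with an infinite batch, which is still governed by the interference between blocks.

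In domain decomposition, limits of this kind are overcome with a coarse space \cite{Mandel,GO}, usually supplied by the geometry of a differential equation. For linear systems and kernel least squares, a random subspace can play this role. This is the idea of Nystr\"om preconditioning \cite{FTU} and of subspace-constrained coordinate descent \cite{LR}. Closest in purpose to our work, Ma and Belkin \cite{MB} deflate the top of a kernel spectrum in order to use larger batches.

We combine a random coarse space with a momentum scheme that tolerates a large sampling variance. The combination needs only the assumptions of \cite{PSN}: the function need not be quadratic, and the sampled blocks may overlap arbitrarily.

\subsection{Contributions}

Our main result (Theorem~\ref{thm:main}) is a \emph{convergence rate that does not involve $\theta$}. It implies that relative accuracy $\varepsilon$ is reached in
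\begin{equation}\label{eq:headline}
O\Big(\Big(\sqrt\lambda+\frac1c\sqrt{\frac{\nu_0}{\sigma_1}}\Big)\log\frac1\varepsilon\Big)
\end{equation}
iterations, for every $c$. Up to a constant this is never worse than the bounds obtained from \cite{PSN,Tu,OPT,GD}, and it can be better than all of them by a power of $n$.

The \emph{coarse space is small}. Up to a logarithm, it consists of $c^2/\nu_0$ sampled blocks, and no matrix larger than a block is ever inverted. For dense problems with blocks of size $\tau$, and again up to logarithms, building it costs no more than one iteration when $c\tau\le n^{4/5}$.

We also prove a \emph{lower bound} (Theorem~\ref{thm:lower}) for a class that contains PSN, its momentum variants and the new method. In this class, \eqref{eq:headline} is optimal in the worst case, and a coarse space of order $c^2/\nu_0$ blocks is needed to attain it.

Several ingredients are borrowed. The way the two levels are combined is Mandel's balancing formula \cite{Mandel}, and the coarse matrix is computed by Schulz's iteration \cite{Schulz}. The two position sequences are as in \cite{Tu}. Gradient extrapolation appears in \cite{LZ2}, and our potential function uses shifted iterates of the kind found in analyses of error feedback \cite{SK}. Bounds with the additive shape of \eqref{eq:headline} are known for mini-batch methods on finite sums \cite{Katyusha}. The hard instance is assembled from the tridiagonal quadratics of \cite{Nesterov,LZ1}.

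\subsection{Notation}

\paragraph{Vectors and matrices.} Matrices are written in bold, and $\preceq$ is the semidefinite order. For $\bX\succeq0$ we put $\norm{x}_{\bX}^2=\ip{x,\bX x}$. The Euclidean norm is $\norm{x}$, the coordinate vectors are $e_i$, and $[n]=\{1,\dots,n\}$.

\paragraph{Sub-matrices.} As in \cite{PSN}, for $\emptyset\ne S\subseteq[n]$ the symbol $(\bM_S)^{-1}$ stands for the $n\times n$ matrix that holds the inverse of the principal sub-matrix $\bM_{SS}$ in the positions $S\times S$, and zeros elsewhere. For $\bM\succ0$,
\begin{equation}\label{eq:proj}
(\bM_S)^{-1}\bM(\bM_S)^{-1}=(\bM_S)^{-1},\qquad 0\preceq(\bM_S)^{-1}\preceq\bM^{-1}.
\end{equation}
The identity is immediate. It says that $\bM^{1/2}(\bM_S)^{-1}\bM^{1/2}$ is an orthogonal projector, which gives the inequalities.

\section{Assumptions and Sampling Constants}

\subsection{Assumptions}

\begin{assumption}[Smoothness and Strong Convexity]\label{ass:f}
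The function $f:\R^n\to\R$ is differentiable, and there are matrices $\bM\succeq\bG\succ0$ such that for all $x,h\in\R^n$,
\[
\tfrac12\norm{h}_{\bG}^2\le f(x+h)-f(x)-\ip{\nabla f(x),h}\le\tfrac12\norm{h}_{\bM}^2 .
\]
\end{assumption}

\begin{assumption}[Independent Samplings]\label{ass:S}
All random sets are independent copies of one random non-empty set $\hat S\subseteq[n]$, called the sampling, and $p_i\eqdef\mathbb P(i\in\hat S)>0$ for every $i$.
\end{assumption}

The minimizer of $f$ is denoted by $x^*$.

\subsection{Samplings}

Assumption~\ref{ass:S} makes $\bH\eqdef\E[\MS]$ positive definite. The constants of \cite{PSN} are
\[
\sigma_1\eqdef\lambda_{\min}(\bG^{1/2}\bH\bG^{1/2}),\qquad
\theta\eqdef\lambda_{\max}(\bG^{1/2}\bH\bG^{1/2}),\qquad
\lambda\eqdef\lambda_{\max}(\bG^{-1/2}\bM\bG^{-1/2}).
\]
In particular,
\begin{equation}\label{eq:order}
\sigma_1\bH^{-1}\preceq\bG\preceq\bM\preceq\lambda\bG .
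\end{equation}

\begin{definition}
For $t\ge0$ let $\bW_t\eqdef\bH+t\bM^{-1}$, and let $\nu_t$ be the smallest number such that
\begin{equation}\label{eq:nu}
\E\big[\MS\bW_t^{-1}\MS\big]\preceq\nu_t\bH .
\end{equation}
\end{definition}

The number $\nu_0$ is the parameter of \cite{Tu}. For $t>0$, the number $\nu_t$ is an effective dimension measured in blocks, analogous to the degrees of freedom in \cite{Bach}. Lemma~\ref{lem:par} shows that $\nu_t\le1/t$ for every problem.

\section{The Algorithm}

\subsection{One-level formulation}

PSN draws $c$ sets per iteration and uses an aggregation parameter $b$:
\[
x^{k+1}=x^k-\frac1b\sum_{i=1}^c(\bM_{S_i^k})^{-1}\nabla f(x^k).
\]
The result that we improve is the following.

\begin{theorem}[{\cite[Theorem 2]{PSN}}]\label{thm:psn}
Under Assumptions~\ref{ass:f} and~\ref{ass:S}, if $b\ge1+(c-1)\lambda\theta$, then PSN satisfies
$\E[f(x^{k+1})-f(x^*)]\le(1-c\sigma_1/b)\,\E[f(x^k)-f(x^*)]$.
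\end{theorem}

\subsection{Two-level formulation}

Fix a threshold $t>0$ and a failure probability $\delta\in(0,\frac12]$. The coarse level takes care of the directions in which $\bH\bM$ exceeds $t$.

\paragraph{Set-up.} If $t\ge1$, put $m=0$, $T=\emptyset$ and $\hat\bH=\bC=0$. If $t<1$, draw
\[
m=\big\lceil 8(1+\nu_t)\log(n/\delta)\big\rceil
\]
sets $T_1,\dots,T_m\sim\hat S$, let $T$ be their union, and compute
\begin{equation}\label{eq:setup}
\bC_0=\hat\bH\eqdef\frac1m\sum_{j=1}^m(\bM_{T_j})^{-1},\qquad
\bC_{j+1}=2\bC_j-\bC_j\bM\bC_j,\qquad
\bC\eqdef\bC_{\lceil\log_2(2/t)\rceil}.
\end{equation}
These matrices vanish outside $T\times T$, so only $\bM_{TT}$ is used.

\paragraph{Iteration.} Algorithm~\ref{alg} differs from an accelerated PSN in two places. First, the parallel block solves are preceded and followed by a product with $\bC$. Second, they act on a running average $d^k$ of extrapolated gradients, with memory $N$. The averaging takes place \emph{before} the sampling, so the sampling error is proportional to $d^k$ and not to the current gradient.

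\begin{algorithm}[h]
\caption{TPSN: Two-Level Parallel Stochastic Newton Method}\label{alg}
\begin{algorithmic}[1]
\Require sampling $\hat S$; matrix $\bM$; threshold $t$; scalars $N,\eta,\gamma,s>0$
\Ensure compute $\bC$; pick $x^0$; set $z^0=x^0$ and $d^0=\frac{2}{N+1}\nabla f(x^0)$
\For{$k=0,1,2,\dots$}
\State $r^k\gets d^k-\bM\bC d^k$
\For{$i=1,\dots,c$ in parallel}
\State draw $S_i^k\sim\hat S$ and set $h_i^k\gets(\bM_{S_i^k})^{-1}r^k$
\EndFor
\State $h^k\gets\bC d^k+\frac1{ct}(\bI-\bC\bM)\sum_{i=1}^ch_i^k$
\State $z^{k+1}\gets(1-\gamma)z^k+\gamma x^k-sh^k$
\State $x^{k+1}\gets(x^k-N\eta h^k+\gamma z^{k+1})/(1+\gamma)$
\State $d^{k+1}\gets\big(Nd^k+2\nabla f(x^{k+1})-\nabla f(x^k)\big)/(N+1)$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $U_k\eqdef T\cup S_1^k\cup\dots\cup S_c^k$. The step $h^k$ is supported on $U_k$ and depends only on the entries of $d^k$ in $U_k$. For $N=1$ we have $d^k=\nabla f(x^k)$, so only the partial derivatives in $U_k$ are needed. For other $N$ the method uses one full gradient per iteration. Sections~\ref{sec:cost} and~\ref{sec:erm} show how to avoid the expense of this for quadratics and for empirical risk minimization.

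\subsection{Main convergence result}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:f} and~\ref{ass:S} hold, let $c\ge1$ and $t>0$, and put $\kappa\eqdef\lambda+t/\sigma_1$. Choose one of the settings
\begin{align*}
\text{\rm(a)}\quad&K=\Big(1+\frac{\sqrt{\nu_0\nu_t}}{c}\Big)\sqrt\kappa,
&&N=\frac{2\nu_0}{c},&&\eta=\frac{\kappa}{36K^2},\\
\text{\rm(b)}\quad&K=\sqrt{\Big(1+\frac{\nu_0}{c}\Big)\Big(1+\frac{\nu_t}{c}\Big)\kappa},
&&N=1,&&\eta=\frac{1}{16(1+\nu_t/c)},
\end{align*}
and let $\gamma=1/(12K)$ and $s=2\gamma\kappa$. With probability at least $1-\delta$ over the set-up, and surely if $t\ge1$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\E\big[f(x^k)-f(x^*)\big]\le2\Big(1-\frac1{14K}\Big)^k\big(f(x^0)-f(x^*)\big)\qquad\text{for all }k\ge0 .
\end{equation}
The expectation is over the sets $S_i^k$.
\end{theorem}

The proof is in Appendix~\ref{app}. Inserting $\nu_t\le1/t$ gives bounds that need no spectral information about $\bM$.

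\begin{corollary}\label{cor}
In setting (a) with $t=\nu_0/c^2$, and in setting (b) with $t=1/c$, we have respectively
\[
K\le2\sqrt{\lambda+\frac{\nu_0}{c^2\sigma_1}}
\qquad\text{and}\qquad
K\le\sqrt{2\Big(1+\frac{\nu_0}c\Big)\Big(\lambda+\frac1{c\sigma_1}\Big)} .
\]
\end{corollary}

\begin{remark}
The proof uses $\nu_0$ and $\nu_t$ only through \eqref{eq:nu} and the inequality $\nu_0\le\kappa\nu_t$. They may therefore be replaced throughout by their upper bounds $1/\sigma_1$ and $1/t$. Setting (a) with $t=1/(c^2\sigma_1)$ then requires only $\lambda$ and $\sigma_1$, and has $K=2\sqrt{\lambda+(c\sigma_1)^{-2}}$.
\end{remark}

\section{Complexity Analysis}

We show here that the mean of the step $h^k$ is a good preconditioner applied to $d^k$, and we bound the variance of $h^k$ in two norms. Put
\[
\bR\eqdef\bI-\bC\bM,\qquad \bB\eqdef\bC+t^{-1}\bR\bH\bR^\top .
\]

\subsection{Sampling lemmas}

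\begin{lemma}\label{lem:event}
With probability at least $1-\delta$, and surely if $t\ge1$,
\begin{equation}\label{eq:event}
\bH\preceq2\hat\bH+t\bM^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
For $t\ge1$ this follows from \eqref{eq:proj}. Let $t<1$ and $v=1+\nu_t$, and put
\[
\bX_j=\bW_t^{-1/2}\big((\bM_{T_j})^{-1}+t\bM^{-1}\big)\bW_t^{-1/2}\succeq0 .
\]
Then $\E\bX_j=\bI$. Bounding the variance of the random summand by its second moment gives
\[
\E\bX_j^2\preceq\bI+\bW_t^{-1/2}\E\big[\MS\bW_t^{-1}\MS\big]\bW_t^{-1/2}\overset{\eqref{eq:nu}}\preceq v\bI .
\]
For $u>0$ we have $e^{-u\bX_j}\preceq\bI-u\bX_j+u^2\bX_j^2/2$, and hence $\log\E e^{-u\bX_j}\preceq(-u+u^2v/2)\bI$.

By \cite[Theorem 3.6]{Tropp}, independent random symmetric matrices $\bY_j$ satisfy
\[
\mathbb P\Big(\lambda_{\max}\Big(\sum_j\bY_j\Big)\ge r\Big)\le e^{-ur}\tr\exp\Big(\sum_j\log\E e^{u\bY_j}\Big)
\qquad(r\in\R,\ u>0).
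\]
Take $\bY_j=-\bX_j$, $r=-m/2$ and $u=1/(2v)$. The right side is at most $ne^{-m/(8v)}\le\delta$. Outside this event $\hat\bH+t\bM^{-1}\succeq\bW_t/2$, which is \eqref{eq:event}.
\end{proof}

\begin{lemma}[Two-level preconditioner]\label{lem:B}
If \eqref{eq:event} holds, then $0\preceq\bC\preceq\bM^{-1}$, and
\begin{equation}\label{eq:B}
\kappa^{-1}\bG^{-1}\preceq\bB\preceq\bM^{-1},\qquad
\bR^\top\bM\bR\preceq2t\,\bW_t^{-1},\qquad
\bR^\top\bB^{-1}\bR\preceq t\,\bH^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\bP=\bM^{1/2}\hat\bH\bM^{1/2}$, so that $0\preceq\bP\preceq\bI$ by \eqref{eq:proj}, and let
\[
\bY=\bM^{1/2}\bR\bM^{-1/2}=\bI-\bM^{1/2}\bC\bM^{1/2}.
\]
Each step of \eqref{eq:setup} squares the matrix $\bI-\bM^{1/2}\bC_j\bM^{1/2}$. Hence $\bY=(\bI-\bP)^p$ for an integer $p\ge2/t$. This is also true for $t\ge1$, where $\bP=0$. Thus $0\preceq\bY\preceq\bI$, and so $0\preceq\bC\preceq\bM^{-1}$.

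For $u\in[0,1]$ we have $1-(1-u)^p=u\sum_{j<p}(1-u)^j\ge pu(1-u)^p$. Therefore $2\bP\bY^2\preceq t\bY(\bI-\bY)$, and
\begin{equation}\label{eq:defl}
\bM^{1/2}\bR\bH\bR^\top\bM^{1/2}=\bY\bM^{1/2}\bH\bM^{1/2}\bY
\overset{\eqref{eq:event}}\preceq2\bP\bY^2+t\bY^2\preceq t\bY .
\end{equation}
It follows that $\bM^{1/2}\bB\bM^{1/2}\preceq(\bI-\bY)+\bY=\bI$, which is the upper bound on $\bB$.

For the lower bound, write $x=\bC\bM x+\bR x$ and note that $\norm{\bM x}_{\bC}\le\norm x_{\bM}$. For all $g,x\in\R^n$,
\[
\ip{g,x}\le\norm g_{\bC}\norm x_{\bM}+\norm{\bR^\top g}_{\bH}\norm x_{\bH^{-1}}
\le\norm g_{\bB}\norm x_{\bM+t\bH^{-1}} .
\]
Taking $x=(\bM+t\bH^{-1})^{-1}g$ gives $\bB\succeq(\bM+t\bH^{-1})^{-1}$. By \eqref{eq:order}, $\bM+t\bH^{-1}\preceq\kappa\bG$.

By \eqref{eq:defl}, $\bM^{1/2}\bR\bW_t\bR^\top\bM^{1/2}\preceq t\bY+t\bY^2\preceq2t\bI$. So $\bM^{1/2}\bR\bW_t^{1/2}$ has spectral norm at most $\sqrt{2t}$, which is the second claim in \eqref{eq:B}. Likewise, $\bR\bH\bR^\top\preceq t\bB$ says that $\bB^{-1/2}\bR\bH^{1/2}$ has spectral norm at most $\sqrt t$, which is the third.
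\end{proof}

\begin{lemma}[Variance in two norms]\label{lem:var}
Let \eqref{eq:event} hold, let $\xi^k\eqdef h^k-\bB d^k$, and let $\E_k$ be the expectation over $S_1^k,\dots,S_c^k$. Then
\[
\E_k\xi^k=0,\qquad
\E_k\norm{\xi^k}_{\bM}^2\le\frac{2\nu_t}c\norm{d^k}_{\bB}^2,\qquad
\E_k\norm{\xi^k}_{\bB^{-1}}^2\le\frac{\nu_0}c\norm{d^k}_{\bB}^2 .
\]
\end{lemma}

\begin{proof}
We have $r^k=\bR^\top d^k$, so $\norm{r^k}_{\bH}^2\le t\norm{d^k}_{\bB}^2$. The vector $h^k-\bC d^k$ is the average of $c$ independent copies of $t^{-1}\bR\MS r^k$. Hence $\E_kh^k=\bB d^k$, and for every $\bX\succeq0$,
\[
\E_k\norm{\xi^k}_{\bX}^2\le\frac1{ct^2}\big\langle r^k,\ \E\big[\MS\bR^\top\bX\bR\MS\big]r^k\big\rangle,
\]
where the last expectation is over $\hat S$ only. By \eqref{eq:B} and \eqref{eq:nu}, this expected matrix is at most $2t\nu_t\bH$ for $\bX=\bM$, and at most $t\nu_0\bH$ for $\bX=\bB^{-1}$.
\end{proof}

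In setting (b), each of the two variances must be of order one for $K$ to be of order $\sqrt\kappa$. In setting (a), only their \emph{product} must be. This is why the averaged gradient lets a coarse space of about $c^2/\nu_0$ blocks suffice in Corollary~\ref{cor}, where setting (b) uses about $c$.

\subsection{Parallelization parameters}

\begin{lemma}\label{lem:par}
For $t>0$,
\[
\nu_t\le\min\{\nu_0,1/t\},\qquad \nu_0\le1/\sigma_1,\qquad \nu_0\le\kappa\nu_t .
\]
If $|\hat S|\le\tau$ always, then $\nu_0\ge n/\tau$.
\end{lemma}

\begin{proof}
We have $\bW_t^{-1}\preceq\bH^{-1}$, $\bW_t^{-1}\preceq\bM/t$ and $\bH^{-1}\preceq\bM/\sigma_1$. With \eqref{eq:proj}, these give the first two claims. By \eqref{eq:order}, $\bW_t\preceq(1+t/\sigma_1)\bH\preceq\kappa\bH$, which gives the third. The matrix $\bQ=\bH^{-1/2}\MS\bH^{-1/2}$ has mean $\bI$ and rank at most $\tau$. Thus $n\nu_0\ge\E\tr(\bQ^2)\ge\E[(\tr\bQ)^2]/\tau\ge n^2/\tau$.
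\end{proof}

The bounds $n/\tau\le\nu_0\le1/\sigma_1$ go back to \cite{Tu}.

\section{Analysis and Comparison with Existing Methods}

\subsection{Theoretical comparison of TPSN with one-level methods}

Let $\vartheta\eqdef\lambda_{\max}(\bM^{1/2}\bH\bM^{1/2})$, which equals $\theta$ when $\bG=\bM$. From \eqref{eq:proj}, \eqref{eq:order} and $\bM\preceq\vartheta\bH^{-1}$ we get
\begin{equation}\label{eq:vartheta}
\lambda\sigma_1\le\vartheta\le\min\{1,\lambda\theta\}.
\end{equation}
Table~\ref{tab} collects the bounds in a common notation. Its third row is \cite[Theorem 4.3]{OPT}, applied in the variables $\bH^{-1/2}x$ to the average of $c$ copies of the matrix $\bQ$ above. It has the form of the bound in \cite{LB}, and for $c=1$ it is of the order of the bound in \cite{Tu}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llc}
\toprule
Method & Iterations & Example of Section~\ref{sec:power}\\
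\midrule
PSN \cite{PSN} & $(1+(c-1)\lambda\theta)/(c\sigma_1)$ & $n^2$\\
Momentum, quadratics only \cite{GD} & $1/(c\sigma_1)+1/\sqrt{\sigma_1}$ & $n^{5/4}$\\
Mini-batch acceleration \cite{OPT} & $\sqrt{(1+\nu_0/c)(\vartheta+1/c)/\sigma_1}$ & $n^{9/8}$\\
\midrule
TPSN, Corollary~\ref{cor}, setting (a) & $\sqrt\lambda+c^{-1}\sqrt{\nu_0/\sigma_1}$ & $n^{3/4}$\\
TPSN, Theorem~\ref{thm:main}, setting (a) & $(1+\sqrt{\nu_0\nu_t}/c)\sqrt{\lambda+t/\sigma_1}$ & $n^{1/2}$\\
\bottomrule
\end{tabular}
\caption{Iteration bounds on $c$ processors, without constants and the logarithmic accuracy factor. In the last column $c=n^{3/4}$.}\label{tab}
\end{table}

By \eqref{eq:vartheta} and $\nu_0\le1/\sigma_1$, the fourth row is at most twice each row above it. The bound for setting (b) in Corollary~\ref{cor} is, up to a constant, the third row with $\vartheta$ replaced by the smaller number $\lambda\sigma_1$.

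\subsection{A lower bound}

\begin{definition}
An \emph{$(m,c)$-method} fixes a union $T$ of at most $m$ sets from the support of $\hat S$. It maintains a linear space of \emph{points}, initially $\{0\}$, that contains its iterates. A \emph{residual} is a linear combination of the gradients evaluated so far and of vectors $\bM x$, where $x$ is a point. In one iteration the method
\begin{enumerate}
\item evaluates $\nabla f$ at any points available at the start of the iteration;
\item picks $c$ sets $S_i$ from the support of $\hat S$ by any rule, and simultaneously adds the points $(\bM_{S_i})^{-1}r$ for all available residuals $r$.
\end{enumerate}
At any time it may also add points $\bC r$, where $r$ is a residual and $\bC$ is any matrix such that $\bC_{ij}\neq0$ only if $i,j\in T$ lie in the same connected component of the sparsity graph of $\bM$.
\end{definition}

Started at $0$, the first three methods of Table~\ref{tab} are $(0,c)$-methods, and TPSN is an $(m,c)$-method.

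\begin{theorem}\label{thm:lower}
Let $c,k\ge1$ and $m\ge0$ be integers, let $\nu$ be an even integer, and suppose that $4(m+1)\le\nu\le1/(4\sigma)$ and $1\le\lambda\le1/\sigma$. There is a problem satisfying Assumptions~\ref{ass:f} and~\ref{ass:S}, with this $\lambda$, with $\nu_0=\nu$ and with $\sigma_1\ge\sigma$, on which every $(m,c)$-method has
\[
f(x^k)-f(x^*)\ge\tfrac12e^{-20k/K_*}\big(f(0)-f(x^*)\big)>0,\qquad
K_*=\max\Big\{\sqrt\lambda,\ \frac1{\sqrt{(m+1)\sigma}},\ \frac1c\sqrt{\frac\nu\sigma}\Big\}.
\]
\end{theorem}

\begin{proof}
\emph{One chain.} Let $L=k+1$. For $\mu\in(0,1]$ put $q=(1-\sqrt\mu)/(1+\sqrt\mu)$, and define a tridiagonal matrix $\bJ_\mu$ by $\frac12\norm w_{\bJ_\mu}^2=\sum_{l=1}^LE_l(w)$, where
\[
E_l(w)=\tfrac\mu2w_l^2+\tfrac{1-\mu}8(w_l-w_{l+1})^2\quad(l<L),\qquad
E_L(w)=\tfrac\mu2w_L^2+\tfrac{1-\mu}8(1-q)w_L^2 .
\]
By Gershgorin's theorem, $\mu\bI\preceq\bJ_\mu\preceq\bI$. A \emph{chain} is a function $\phi(u)=\frac12\norm{u-u^*}_{\bJ_\mu}^2$ on $\R^L$.

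Suppose that $\mu\le1/4$ and $u^*_l=q^l$. The identity $4\mu q=(1-\mu)(1-q)^2$ shows that $\bJ_\mu u^*$ is a multiple of $e_1$. It also gives $E_l(u^*)=\chi(q^{2l}-q^{2l+2})$ for $l<L$ and $E_L(u^*)=\chi q^{2L}$, where $\chi=(1-\mu)(1-q)/(8q)$. Now let $u$ be supported on the first $j<L$ coordinates. Then $\nabla\phi(u)$ and $\bJ_\mu u$ are supported on the first $j+1$ coordinates, and
\begin{equation}\label{eq:chain}
\phi(u)\ge\sum_{l>j}E_l(u^*)=q^{2j}\phi(0)\ge e^{-5j\sqrt\mu}\phi(0).
\end{equation}
The last step uses $\log(1/q)\le2\sqrt\mu\log3$, which holds for $\sqrt\mu\le1/2$ by convexity.

\emph{The instance.} Let $f$ be a sum of chains in disjoint variables, arranged in three groups. The matrices $\bM$ and $\bG$ have one diagonal block per chain.
\begin{itemize}
\item Group $0$ is one chain with $\mu=1/\lambda$. On it, $\bM=\bI$ and $\bG=\bI/\lambda$.
\item Groups $1$ and $2$ have $n_1=2(m+1)$ and $n_2=\nu/2\ge n_1$ chains. A chain of group $j$ has $\mu=2n_j\sigma\le1/4$. On it, $\bM=\bG=\bJ_\mu$.
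\end{itemize}
The three terms in $K_*$ correspond to groups $0,1,2$ in this order. In a group whose term is largest we put $u_l^*=q^l$ in every chain, and in the other groups $u^*=0$. Since $K_*\ge4$, the chosen group has $\mu\le1/4$.

The set $\hat S$ contains all of group $0$. From each of groups $1$ and $2$ it contains either the odd or the even coordinates of one chain, all choices being uniform. Every $\MS$ is then diagonal, so $\bH_{ii}=p_i/\bM_{ii}\ge p_i$ and $\nu_0=\max_i1/p_i=\nu$. As $p_i=1$ in group $0$ and $p_i=1/(2n_j)$ in group $j\geq1$, we also get $\sigma_1\ge\sigma$.

\emph{Progress of a method.} For a chain, let its \emph{reach} be the least $j$ such that all points vanish on it beyond coordinate $j$. In group $0$, products with $\bM$, $\bC$ and $(\bM_S)^{-1}$ do not enlarge supports. Only gradients do, so the reach is at most $k$ after $k$ iterations. In groups $1$ and $2$, the set $T$ meets at most $m$ chains, so it misses at least half of them. The reach of a missed chain grows by at most one per iteration, and only if some $S_i$ meets the chain. Each such reach is thus at most $k$, and within a group they sum to at most $ck$.

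Apply \eqref{eq:chain}, and in group $2$ also Jensen's inequality over the at least $\nu/4$ missed chains. According to the chosen group, the relative error is at least
\[
e^{-5k/\sqrt\lambda},\qquad \tfrac12e^{-10k\sqrt{(m+1)\sigma}}\qquad\text{or}\qquad\tfrac12e^{-5\sqrt{\nu\sigma}\cdot4ck/\nu}.
\]
In each case this is at least $\frac12e^{-20k/K_*}$.
\end{proof}

Thus \eqref{eq:headline} is optimal in the worst case, up to a constant, among $(m,c)$-methods with $m+1\le\nu_0/4$. Without a coarse space, order $\sigma_1^{-1/2}\log(1/\varepsilon)$ iterations can be necessary for every $c$, even when $\lambda=1$. Finally, if $c\le\nu_0$ and the second term of \eqref{eq:headline} dominates, then attaining \eqref{eq:headline} requires $m+1=\Omega(c^2/\nu_0)$. This is the size used by TPSN, up to the factor $\log(n/\delta)$.

\subsection{$\rho$-matrix analysis}

The bound $\nu_t\le1/t$ can be far from tight. We compute $\nu_t$ for two classes of matrices.

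\begin{proposition}\label{prop}
Let $\hat S$ be one uniformly random coordinate and let $\bG=\bM/\lambda$. Suppose that $\bM$ is circulant or is diagonalized by a Hadamard matrix, and let $\pi_1\ge\dots\ge\pi_n$ be the eigenvalues of $\bM/\tr\bM$. Then
\[
\sigma_1=\pi_n/\lambda,\qquad \vartheta=\lambda\theta=\pi_1,\qquad \nu_t=\sum_{j=1}^n\frac{\pi_j}{\pi_j+t}.
\]
\end{proposition}

\begin{proof}
Every function of $\bM$ has a constant diagonal. With $\zeta=\tr\bM$ we thus have $(\bM_{\{i\}})^{-1}=(n/\zeta)e_ie_i^\top$ and $\bH=\bI/\zeta$, which gives the first two claims. The left side of \eqref{eq:nu} equals $\zeta^{-2}\tr(\bW_t^{-1})\bI$, and $\bW_t$ has eigenvalues $(1+t/\pi_j)/\zeta$.
\end{proof}

The $\rho$-matrix of \cite{PSN} has ones on the diagonal and $\rho\in(0,1)$ elsewhere. Here $\pi_1\ge\rho$ and $\pi_j=(1-\rho)/n$ for $j\ge2$. Take $\lambda=1$. For all $c\ge2$, the iteration bound of PSN is at least $\rho n/(2(1-\rho))$. On the other hand, $\nu_0=n$ and $\nu_t\le1+(1-\rho)/t$. Setting (a) with $t=(1-\rho)\min\{1,n/c^2\}$ therefore has $K=O(n/c)$ for all $c\le n$, uniformly in $\rho$.

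\subsection{Power-law matrix analysis}\label{sec:power}

In Proposition~\ref{prop}, let $\pi_j$ be proportional to $j^{-2}$ and let $\lambda=O(1)$. Then $\sigma_1=\Theta(n^{-2})$, $\vartheta=\Theta(1)$, $\nu_0=n$ and $\nu_t=O(t^{-1/2})$. The first three rows of Table~\ref{tab} are $\Omega(n)$ for every $c$. For $\sqrt n\le c\le n$, setting (a) with $t=n^2/c^4$ gives
\[
\nu_t=O(c^2/n),\qquad K=O(n^2/c^2).
\]
The iteration bound falls \emph{quadratically} in the number of processors. At $c=n^{3/4}$ it is $O(n^{1/2})$, and $T$ has $O(n^{1/2}\log(n/\delta))$ coordinates. With the same $c$ and $t$, setting (b) has $K=O(n^{5/8})$.

\section{Computational Cost}\label{sec:cost}

Let $|\hat S|\le\tau$, and let $f$ be a quadratic with a dense Hessian $\bM$. An iteration of PSN then takes $O(c(n\tau+\tau^3))$ operations. In TPSN we store $\bM x^k$ and $\bM z^k$. Since $h^k$ is supported on $U_k$, the full gradient is updated in $O(n|U_k|)$ operations. An iteration consists of one parallel batch of block solves and a constant number of matrix--vector products and vector operations. Its cost is
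\[
O\big(c(n\tau+\tau^3)+n|T|\big),\qquad |T|\le m\tau .
\]

Take $t=\nu_0/c^2$ as in Corollary~\ref{cor}, and write $\Lambda=\log(n/\delta)$. If $c\le\sqrt{\nu_0}$, there is no set-up. Otherwise Lemma~\ref{lem:par} gives the following.
\begin{itemize}
\item We have $m\le\lceil16\Lambda c^2/\nu_0\rceil$. Hence $m\le c$ when $c\le\nu_0/(16\Lambda)$, and an iteration then costs the same as in PSN up to a constant. For every $c$ we have $\nu_t\le\min\{\nu_0,c^2/\nu_0\}\le c$, so $m=O(c\Lambda)$.
\item The set-up takes $O(\Lambda)$ parallel batches of block inversions and $O(\log c)$ products of square matrices of order $|T|=O(\Lambda(c\tau)^2/n)$. Up to logarithms, these products cost $(c\tau)^6/n^3$ operations. This is at most the cost of one iteration if $c\tau\le n^{4/5}$, and at most the cost of reading $\bM$ once if $c\tau\le n^{5/6}$.
\end{itemize}
For larger $c\tau$, or for very sparse $\bM$, the coarse level may dominate the arithmetic. The iteration bounds remain valid in those cases.

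\section{Empirical Risk Minimization}\label{sec:erm}

The dual problems of empirical risk minimization treated in \cite{SDNA,PSN} have the form
\[
f(x)=\varphi(\bA x)+\sum_{i=1}^n\psi_i(x_i),\qquad\bA\in\R^{p\times n}.
\]
Suppose that $\varphi$ is $L$-smooth and $(L/\lambda_0)$-strongly convex, and that $\psi_i$ is $L_i$-smooth and $(L_i/\lambda_0)$-strongly convex. Assumption~\ref{ass:f} then holds with $\bM=L\bA^\top\bA+\operatorname{diag}(L_1,\dots,L_n)$ and $\bG=\bM/\lambda_0$. So $\lambda=\lambda_0$, and the term of \eqref{eq:headline} that does not decrease with $c$ is independent of the data $\bA$.

Setting (a) needs no pass over the data in an iteration. Write $d^k=\bA^\top u^k+v^k$, where $u^k$ and $v^k$ follow the recursion for $d^k$ with $\nabla f(x)$ replaced by $\nabla\varphi(\bA x)$ and by $(\psi_i'(x_i))_i$ respectively. Store $u^k$, $v^k$, $\bA x^k$ and $\bA z^k$. An iteration then reads only the columns of $\bA$ in $U_k$. Besides forming $h^k$, it takes $O(p|U_k|+n)$ operations and one evaluation of $\nabla\varphi$ and of each $\psi_i'$.

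\section{Conclusion}

The interference parameter $\theta$, which caps the speedup of PSN, can be removed from the rate under the original assumptions. A coarse matrix built from about $c^2/\nu_0$ sampled blocks, together with gradient averaging before the block solves, gives a linear speedup of the accelerated serial rate down to the floor $\sqrt\lambda$. Within the class of $(m,c)$-methods, this rate is optimal in the worst case up to a constant, and the size of the coarse space is optimal up to a logarithm. We have not tried to optimize the constants.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app}

By Lemma~\ref{lem:event}, it suffices to prove \eqref{eq:main} for a fixed set-up that satisfies \eqref{eq:event}.

\paragraph{The parameters.} Put $a=\gamma s=\kappa/(72K^2)$. We claim that in both settings
\begin{equation}\label{eq:cond}
2a\le\eta\le\frac12,\qquad 3\gamma(N+1)\le1,\qquad
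\frac{2\nu_t}{c}N^2\eta^2+\frac{a\nu_0}{2c}\le\frac{N\eta}4 .
\end{equation}
In setting (a), $\eta=2a\le1/36$. Lemma~\ref{lem:par} gives $K\ge1+\nu_0/c\ge(N+1)/2$, which implies the second condition. In the third condition, the first term is $N\eta\cdot4\eta\nu_0\nu_t/c^2\le N\eta/9$, and the second term equals $N\eta/8$.

In setting (b), $a=2\eta/(9(1+\nu_0/c))$ and $K\ge1$, which gives the first two conditions. The two terms in the third are at most $\eta/8$ and $\eta/9$.

\paragraph{Change of variables.} Replace $f$ by the function $x\mapsto f(x^*+\bB^{1/2}x)-f(x^*)$. Accordingly, replace $x^k$ and $z^k$ by $\bB^{-1/2}(x^k-x^*)$ and $\bB^{-1/2}(z^k-x^*)$, multiply $h^k$ and $\xi^k$ by $\bB^{-1/2}$, and multiply $d^k$ by $\bB^{1/2}$. The recursions for $z^k$, $x^k$ and $d^k$ keep their form. The minimum of $f$ is now $f(0)=0$.

By Lemma~\ref{lem:B}, $f$ is $\mu$-strongly convex with $\mu=1/\kappa$, and it is smooth with the matrix $\bL=\bB^{1/2}\bM\bB^{1/2}\preceq\bI$. By Lemma~\ref{lem:var}, $h^k=d^k+\xi^k$ with
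\begin{equation}\label{eq:noise}
\E_k\xi^k=0,\qquad
\E_k\norm{\xi^k}_{\bL}^2\le\frac{2\nu_t}c\norm{d^k}^2,\qquad
\E_k\norm{\xi^k}^2\le\frac{\nu_0}c\norm{d^k}^2 .
\end{equation}
Note also that $\mu s/2=\gamma$ and $\mu s^2/2=a$.

\paragraph{The potential.} Define
\[
g^k=\nabla f(x^k),\qquad q^k=(N+1)d^k-g^k,\qquad w^k=z^k-sq^k,
\]
\[
F_k=(1+\gamma)f(x^k)+\frac{\gamma\mu}2\norm{x^k}^2,\qquad
V_k=F_k+\frac\mu4\norm{w^k}^2+\frac{\eta-a}2\norm{q^k}^2 .
\]
Fix $k$. We drop the index $k$ from vectors and write $+$ for $k+1$. Let $\Delta=g^+-g$ and $p=q-d=Nd-g$. The recursion for $d^k$ gives $q^+=p+g^+=Nd+\Delta$. So the quantity $D\eqdef\norm{q^+}^2-\norm p^2$ has the two expressions
\begin{equation}\label{eq:D}
D=2\ip{g^+,p}+\norm{g^+}^2=2N\ip{g^+,d}+\norm\Delta^2-\norm g^2 .
\end{equation}

\paragraph{The first term of the potential.} Convexity and smoothness give \cite[Theorem 2.1.5, in the norm $\norm\cdot_{\bL}$]{Nesterov}
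\[
f(x^+)\le f(x)+\ip{g^+,x^+-x}-\tfrac12\norm\Delta_{\bL^{-1}}^2 .
\]
Here $x^+-x=-N\eta(d+\xi)+\gamma(z^+-x^+)$. Strong convexity gives $\ip{g^+,x^+}\ge f(x^+)+\frac\mu2\norm{x^+}^2$. Using the second expression in \eqref{eq:D}, we obtain
\begin{align*}
F_{k+1}\le{}&f(x)+\gamma\ip{g^+,z^+}-\frac\eta2\big(D+\norm g^2\big)-N\eta\ip{g,\xi}\\
&+\frac\eta2\norm\Delta^2-N\eta\ip{\Delta,\xi}-\frac12\norm\Delta_{\bL^{-1}}^2 .
\end{align*}
Since $\eta\le1/2$ and $\bL\preceq\bI$, we have $\frac\eta2\norm\Delta^2\le\frac14\norm\Delta_{\bL^{-1}}^2$. Young's inequality gives $-N\eta\ip{\Delta,\xi}\le\frac14\norm\Delta_{\bL^{-1}}^2+N^2\eta^2\norm\xi_{\bL}^2$. Hence
\begin{equation}\label{eq:one}
F_{k+1}\le f(x)+\gamma\ip{g^+,z^+}-\frac\eta2\big(D+\norm g^2\big)-N\eta\ip{g,\xi}+N^2\eta^2\norm\xi_{\bL}^2 .
\end{equation}

\paragraph{The second term.} Let $y=z^+-sp$, so that $w^+=y-sg^+$. By the first expression in \eqref{eq:D},
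\begin{equation}\label{eq:two}
\frac\mu4\norm{w^+}^2=\frac\mu4\norm y^2-\gamma\ip{g^+,y}+\frac a2\norm{g^+}^2
=\frac\mu4\norm y^2-\gamma\ip{g^+,z^+}+\frac a2D .
\end{equation}
The recursion for $z^k$ and the identity $d+p=q$ give $y=(1-\gamma)w+\gamma(x-sq)-s\xi$. Since $\E_k\xi=0$, convexity of the squared norm and $\norm{x-sq}^2\le2\norm x^2+2s^2\norm q^2$ yield
\begin{equation}\label{eq:y}
\frac\mu4\E_k\norm y^2\le(1-\gamma)\frac\mu4\norm w^2+\frac{\gamma\mu}2\norm x^2+\gamma a\norm q^2+\frac a2\E_k\norm\xi^2 .
\end{equation}

\paragraph{The third term.} From $p=(Nq-g)/(N+1)$ and $d=(q+g)/(N+1)$ we get
\begin{equation}\label{eq:three}
\norm{q^+}^2=D+\norm p^2=D+\frac N{N+1}\norm q^2+\frac1{N+1}\norm g^2-N\norm d^2 .
\end{equation}

\paragraph{Contraction.} Add \eqref{eq:one}, \eqref{eq:two} and $(\eta-a)/2$ times \eqref{eq:three}. The terms in $D$ and in $\ip{g^+,z^+}$ cancel. Taking $\E_k$ and using \eqref{eq:y} and \eqref{eq:noise},
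\begin{align*}
\E_kV_{k+1}\le{}&F_k-\gamma f(x)+(1-\gamma)\frac\mu4\norm w^2
+\Big(\frac{\eta-a}2\cdot\frac N{N+1}+\gamma a\Big)\norm q^2\\
&+\Big(\frac{\eta-a}{2(N+1)}-\frac\eta2\Big)\norm g^2
+\Big(\frac{2\nu_t}cN^2\eta^2+\frac{a\nu_0}{2c}-\frac{N(\eta-a)}2\Big)\norm d^2 .
\end{align*}
The coefficient of $\norm g^2$ is negative. The coefficient of $\norm d^2$ is nonpositive by \eqref{eq:cond}, because $\eta-a\ge\eta/2$. Since $a\le\eta-a$ and $1/(N+1)\ge3\gamma$, the coefficient of $\norm q^2$ is at most
\[
\frac{\eta-a}2\Big(1-\frac1{N+1}+2\gamma\Big)\le(1-\gamma)\frac{\eta-a}2 .
\]
Finally, $\frac\mu2\norm x^2\le f(x)$ gives $F_k\le(1+2\gamma)f(x)$. As $K\ge1$, we conclude that
\begin{equation}\label{eq:contract}
\E_kV_{k+1}\le\Big(1-\frac\gamma{1+2\gamma}\Big)V_k=\Big(1-\frac1{12K+2}\Big)V_k\le\Big(1-\frac1{14K}\Big)V_k .
\end{equation}

\paragraph{The initial value.} We have $q^0=g^0$ and $w^0=x^0-sg^0$. Using $\ip{g^0,x^0}\ge f(x^0)+\frac\mu2\norm{x^0}^2$ and $\norm{g^0}^2\le2f(x^0)$,
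\[
V_0=F_0-\gamma\ip{g^0,x^0}+\frac\mu4\norm{x^0}^2+\frac\eta2\norm{g^0}^2
\le\Big(1+\frac12+\eta\Big)f(x^0)\le2f(x^0).
\]
Since $f(x^k)\le V_k$, iterating \eqref{eq:contract} proves \eqref{eq:main}. \qed

\end{document}
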